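\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{THE LIMITS OF SOLIDARITY WITH DUMMIES IN THE MUSEUM PASS PROBLEM}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The axiom of \emph{$\tau$-order preservation with dummies}, due to Mart\'inez and S\'anchez-Soriano, allows an unvisited museum up to a fraction $\tau$ of the award of any visited one. We determine how much can be guaranteed to unvisited museums under this axiom. Suppose that there are $m\geq3$ museums, that $0<\tau<1$, and that every pass is used, and let $\theta=\tau/(1-\tau)$. If the sale of a pass may never harm a museum, the best guarantee is exactly $\theta/(m-2)$ pass prices once sales are large enough, and it grows no further. If we only require that no museum profit from buying a pass and visiting itself, a positive share of the revenue can be guaranteed, but the best share tends to $\tau^{m-1}/(1+(m-1)\tau)$ as sales grow. Explicit rules attain both optima for every number of passes. Under independence of visits distribution, we also find the exact trade-off between the share paid to dummies and the violation of revenue additivity.
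\end{abstract}

\section{Introduction}

In the museum pass problem of \cite{GZ03}, several museums sell a common pass and divide the proceeds using the record of visits. The leading solution is the Shapley rule, which splits each pass equally among the museums where it was used. \cite{BM15} characterized it with \emph{equal treatment of equals}, \emph{revenue additivity}, and \emph{dummy}. The last axiom leaves an unvisited, or dummy, museum with nothing.

\cite{MS23} argued that dummies may deserve some support, provided that it is limited. Their axiom of \emph{$\tau$-order preservation with dummies} caps the award of a dummy at $\tau$ times the award of any visited museum. Their Theorem 4 combines it with four other axioms, including revenue additivity, and obtains mixtures of the uniform and Shapley rules in which the uniform rule has weight at most $\tau/(n+\tau(1-n))$.\footnote{All references to \cite{MS23} are to the arXiv version. We have not consulted the 2026 journal version.} Here $n$ is the number of pass holders. This dependence on $n$ matters, because an additive mixture must use the same weight for all $n$. When $\tau<1$, the weight is then zero, and no solidarity remains.

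We ask how far this can be improved by giving up revenue additivity. The \emph{guarantee} of a rule is the amount that a dummy is sure to receive when $n$ passes are sold. We maximize it over all rules that satisfy $\tau$-order preservation with dummies and one consequence of additivity. \emph{Sales monotonicity} says that no museum loses when another pass is sold. \emph{Individual fraud-proofness} says that no museum gains more than the price of that pass. \emph{Self-purchase-proofness}, the weakest, asks this only of a museum at which the pass is used exclusively.

Assume that there are $m\geq3$ museums, that $0<\tau<1$, and that each pass holder visits some museum. Let $\theta=\tau/(1-\tau)$ and $n_0=\theta m+m-1$. The best guarantees, measured in pass prices, are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Additional requirement & Best guarantee & Range\\
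\midrule
None & $\tau n/(m-1+\tau)$ & all $n$\\
Self-purchase-proofness & $\theta+\tau^{m-1}(n-n_0)/(1+(m-1)\tau)$ & $n\geq n_0$\\
Individual fraud-proofness & $\theta\,(1+\tau^{m-3}/(m-2))$ & $n\to\infty$\\
Sales monotonicity & $\theta/(m-2)$ & $n\geq n_0/(m-2)$\\
Revenue additivity & $0$ & all $n$\\
\bottomrule
\end{tabular}
\end{center}

For instance, take $50$ museums, $\tau=1/2$, and a million passes. The budget would allow each dummy the price of more than $10{,}000$ passes. Self-purchase-proofness reduces the guarantee to less than $1+10^{-10}$ passes, and sales monotonicity reduces it to $1/48$ of a pass. The upper bounds assume no symmetry, while the rules that match them are anonymous and treat equal museums equally. These rules are not mixtures of the uniform and Shapley rules.

We also let revenue additivity fail by a fraction $\varepsilon$ of the revenue, keeping the other axioms of Theorem 4 of \cite{MS23}. The largest share that can be guaranteed to each dummy is then $\theta\varepsilon/(m-2)$, as long as the budget allows it. Finally, when passes may go unused, $\tau$-order preservation with dummies is incompatible even with self-purchase-proofness, and we find the exact population size at which the conflict begins.

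Our incentive requirements are adapted from the \emph{fraud-proofness} of \cite{GNTT25}, who study subscription platforms on which creators without an audience are paid nothing. \cite{BM25} consider a related condition on changes in the behavior of one user. The monotonicity axioms of \cite{BM26} keep the set of users fixed. In the museum setting, \cite{GMS24} introduce consortia and retain the dummy axiom. We know of no earlier bound on the support that $\tau$-order preservation with dummies permits outside the additive rules.

Sections 2, 3, and 4 contain the model, the rules, and the axioms. Section 5 proves the bounds and shows that they are attained. Section 6 discusses what remains open.

\section{Benchmark model}

Fix a set of \textbf{museums} $M=\{1,\ldots,m\}$ with $m\geq3$. No axiom below compares different pass prices, so we set the price equal to one. A \textbf{problem} consists of a finite non-empty set $N$ of \textbf{pass holders}, drawn from an infinite population, and an \textbf{entrance matrix} $E\in\{0,1\}^{N\times M}$, with $E_{aj}=1$ when $a$ visits $j$. We denote the problem by $E$ and write
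$$
n=|N|,\qquad e_j=\sum_{a\in N}E_{aj},\qquad e^a=\sum_{j\in M}E_{aj}.
$$
Museum $j$ is a \textbf{dummy} if $e_j=0$. The other museums form the set $V(E)$ of \textbf{visited} museums, and $s=|V(E)|$. The \textbf{enlarged domain} $\mathcal D$ contains all problems. The \textbf{reduced domain} $\overline{\mathcal D}$ contains those with $e^a>0$ for every $a$.

If $E$ and $E'$ have disjoint sets of pass holders, $E\oplus E'$ is their union. For $S\subseteq M$, we write $E+S$ for any problem obtained from $E$ by adding one pass holder who visits exactly $S$.

A \textbf{rule} assigns to each problem a vector $R(E)\in\mathbb R^m_+$ with sum $n$. For $C\subseteq M$, let $R_C(E)=\sum_{j\in C}R_j(E)$. The \textbf{guarantee} of $R$ is
$$
\gamma_n(R)=\inf\left\{R_i(E): E\in\overline{\mathcal D}\text{ has $n$ pass holders and $i$ is a dummy in $E$}\right\}.
$$

Throughout, $\tau\in(0,1)$ is fixed, and
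$$
\theta=\frac{\tau}{1-\tau},\qquad w_s=m-s+\frac s\tau=m+\frac s\theta,\qquad n_0=\theta w_{m-1}=\theta m+m-1.
$$
We often use the identities $1/\tau-1=1/\theta$ and $\tau(\theta+1)=\theta$.

\section{Allocation rules}

The \textbf{uniform rule} is $R^U_j(E)=n/m$, and the \textbf{Shapley rule}, on $\overline{\mathcal D}$, is $R^{Sh}_j(E)=\sum_{a}E_{aj}/e^a$. The next rule pays every dummy exactly $\tau$ times what it pays every visited museum.

\medskip\noindent\textbf{Two-level rule}. For each $E\in\mathcal D$, $R^T_j(E)=n/w_s$ if $j$ is a dummy, and $R^T_j(E)=n/(\tau w_s)$ otherwise.

\medskip
The remaining rules are defined on $\overline{\mathcal D}$. A \emph{splitting} of $E$ is a matrix $f\geq0$ whose rows sum to one and which vanishes wherever $E$ does. Its \emph{load vector} is given by $x_j=\sum_a f_{aj}$.

\medskip\noindent\textbf{Balanced rule}. $R^B(E)$ is the load vector that minimizes $\sum_jx_j^2$.

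\medskip
The minimizer is unique by strict convexity. It is the balanced load of \cite{Hajek90}, and an instance of the egalitarian allocations of \cite{Fujishige80} and \cite{DR89}.

Now let $z$ assign to each problem a vector of \emph{scores} $z(E)\in\mathbb R^m_+$ that vanishes on the dummies and has sum at least $n$, and let $b>0$. The next rule truncates the scores, as the constrained equal awards rule truncates claims, and uses the savings to pay all museums a common bonus.

\medskip\noindent\textbf{Capped rule}. For each $j\in M$,
$$
R^{z,b}_j(E)=\min\{z_j(E),\lambda\}+\theta\min\{b,\lambda\},
$$
where $\lambda$ makes the awards sum to $n$.

\medskip
As a function of $\lambda\geq0$, this sum is continuous and nondecreasing. On $[0,\max_jz_j(E)]$ it increases strictly from $0$ to more than $n$. Hence $\lambda$ is unique, and $\lambda<\max_jz_j(E)$.

The last construction lowers the payment to dummies step by step as more museums are visited. Let $\varphi:\mathbb R_+\to\mathbb R_+$ be one of the functions
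$$
\varphi^{\rm lin}(\nu)=\frac{\nu}{w_1},\qquad
\varphi^{\rm bd}(\nu)=H\left(1-e^{-\nu/(Hw_1)}\right),\quad\text{where } H=\frac1{(1-\tau)(m-2)}.
$$
Both vanish at zero and have slope in $[0,1/w_1]$. For integers $n\geq0$ and $0\leq s\leq m$, define
$$
d(n,s)=\theta+h_s(n-s-\theta m),\qquad
h_s(\nu)=\begin{cases}\nu/w_s&\text{if }\nu\leq0,\\ \tau^{s-1}\varphi(\nu)&\text{if }\nu\geq0.\end{cases}
$$
Since $\theta w_s=\theta m+s$, we have $d(n,s)=n/w_s$ when $n\leq s+\theta m$.

\medskip\noindent\textbf{Ladder rule}. Each dummy receives $d(n,s)$. Each visited museum $j$ receives $\min\{K_j,\lambda\}$, where
$$
K_j=e_j+d(n-e_j,s-1)
$$
and $\lambda$ is the least number that makes the awards sum to $n$.

\medskip
We call the rule \emph{linear} or \emph{bounded} according to the choice of $\varphi$. Lemma \ref{ladder} shows that it is well defined.

\begin{example}
Let $m=3$ and $\tau=1/2$, so that $\theta=1$. In $E$, eight pass holders visit only museum 1.
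\begin{center}
\begin{tabular}{lccc}
\toprule
& Two-level & Linear ladder & Capped ($z=R^B$, $b=1$)\\
\midrule
$E$ & $(4,2,2)$ & $(4,2,2)$ & $(6,1,1)$\\
$E+\{2\}$ & $(3.6,\,3.6,\,1.8)$ & $(4.5,\,3,\,1.5)$ & $(6,2,1)$\\
\bottomrule
\end{tabular}
\end{center}
Under the two-level rule, museum 2 can buy a pass for $1$, visit itself, and collect $1.6$ more. The ladder rule removes this profit, but the sale harms museum 3. The capped rule avoids both effects and pays the dummies less.
\end{example}

\section{Properties}

The first five axioms are those of Theorem 4 of \cite{MS23}. Each axiom applies to all problems in the domain under consideration.

\medskip\noindent\textbf{Equal treatment of equals}. Museums with identical columns in $E$ receive equal awards.

\medskip\noindent\textbf{Pass holder anonymity}. Permuting the rows of $E$ does not change $R(E)$.

\medskip\noindent\textbf{Independence of visits distribution}. If $E$ and $E'$ have the same pass holders and $i$ is a dummy in both, then $R_i(E)=R_i(E')$.

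\medskip\noindent\textbf{Revenue additivity}. $R(E\oplus E')=R(E)+R(E')$.

\medskip\noindent\textbf{$\tau$-order preservation with dummies}. If $i$ is a dummy and $j$ is visited, then $R_i(E)\leq\tau R_j(E)$.

\medskip
We shorten the last name to \emph{$\tau$-order preservation}. Under this axiom, each visited museum receives at least $1/\tau$ times the average award of the dummies. That average is therefore at most $n/w_s$. Taking $s=m-1$ gives the \emph{budget bound}
\begin{equation}\label{budget}
\gamma_n(R)\leq\frac n{w_{m-1}}=\frac{\tau n}{m-1+\tau},
\end{equation}
which the two-level rule attains.

We now weaken revenue additivity. The first requirement ensures that no museum has a reason to oppose a sale.

\medskip\noindent\textbf{Sales monotonicity}. $R_j(E+S)\geq R_j(E)$ for every $S$ and every $j$.

\medskip
The second, for $1\leq k\leq m-1$, prevents any group of at most $k$ museums from profiting by buying a pass.

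\medskip\noindent\textbf{$k$-fraud-proofness}. $R_C(E+S)\leq R_C(E)+1$ for every $S$ and every $C$ with $|C|\leq k$.

\medskip
The case $k=1$ is \emph{individual fraud-proofness}. The case $k=m-1$ is the fraud-proofness of \cite{GNTT25} when the whole price is distributed. It is equivalent to sales monotonicity, because $M\setminus\{j\}$ gains at most one exactly when $j$ does not lose. The third requirement excludes only the simplest manipulation.

\medskip\noindent\textbf{Self-purchase-proofness}. $R_j(E+\{j\})\leq R_j(E)+1$ for every $j$.

\medskip
Since awards are non-negative, we have
\begin{gather*}
\text{revenue additivity}\ \Rightarrow\ \text{sales monotonicity}\\
\Rightarrow\ k\text{-fraud-proofness}\ \Rightarrow\ \text{self-purchase-proofness}.
\end{gather*}

The last axiom, for $\varepsilon\geq0$, says that settling two periods together instead of separately moves at most a fraction $\varepsilon$ of the revenue.

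\medskip\noindent\textbf{$\varepsilon$-additivity}. $|R_C(E\oplus E')-R_C(E)-R_C(E')|\leq\varepsilon(n+n')$ for every $C\subseteq M$.

\section{Results}

\subsection{Reduced domain $\overline{\mathcal D}$}

We first determine what mixtures of the uniform and Shapley rules can achieve.

\begin{proposition}\label{mix}
Let $\beta\in[0,1]$. The rule $\beta R^U+(1-\beta)R^{Sh}$ satisfies $\tau$-order preservation in all problems of $\overline{\mathcal D}$ with $n$ pass holders if and only if
$$
\beta\leq\frac{\theta m}{\theta m+n(m-1)}.
$$
\end{proposition}

\begin{proof}
In a problem with a dummy, the axiom requires $\beta n/(\theta m)\leq(1-\beta)R^{Sh}_j(E)$ for every visited $j$. Nobody visits more than $m-1$ museums, so $R^{Sh}_j(E)\geq1/(m-1)$. Equality holds for $j=2$ when one holder visits $M\setminus\{m\}$ and the others visit only museum 1. Substituting this value gives the condition.
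\end{proof}

\begin{remark}\label{source}
Theorem 4 of \cite{MS23} states the bound $\beta\leq\theta/(\theta+n)$. For a given $n$ this is slightly too restrictive, because the extremal problem in its proof has a holder who visits every museum, and hence has no dummy. On the whole of $\overline{\mathcal D}$, only $\beta=0$ is possible.

One may instead use the weight $\beta_n=\theta/(\theta+n)$ in problems with $n$ holders. This rule is not additive, but it is sales monotonic, since $n\beta_n$ and $1-\beta_n$ both increase with $n$. Its guarantee is $\theta n/(m(\theta+n))$.
\end{remark}

To find the best sales monotonic rule we need two lemmas. The first records standard properties of balanced loads, with a proof for completeness.

\begin{lemma}\label{balanced}
The balanced rule is sales monotonic. In a problem with a dummy, either it pays all visited museums equally, or it pays each of them at least $1/(m-2)$.
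\end{lemma}

\begin{proof}
Let $f$ be a splitting with load vector $x=R^B(E)$. Then
\begin{equation}\label{opt}
f_{aj}>0\text{ and }E_{ai}=1\quad\Longrightarrow\quad x_j\leq x_i,
\end{equation}
since otherwise moving a little of $a$'s pass from $j$ to $i$ would lower the sum of squares.

Define $f'$ and $x'$ in the same way for $E+S$, and suppose that $T=\{j:x'_j<x_j\}$ is non-empty. Some $a\in N$ then places less on $T$ under $f'$ than under $f$. Hence $f_{aj}>0$ for some $j\in T$, and $f'_{ai}>0$ for some $i\notin T$. Applying (\ref{opt}) to both splittings gives $x'_j<x_j\leq x_i\leq x'_i\leq x'_j$, a contradiction.

For the second claim, let $T$ be the set of visited museums with the smallest load. If $T\neq V(E)$ and there is a dummy, then $|T|\leq m-2$. By (\ref{opt}), any visitor of a museum in $T$ places her whole pass on $T$. The smallest load is thus at least $1/|T|$.
\end{proof}

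\begin{lemma}\label{capped}
Suppose that $z_j(E)\geq\min\{b,\max_iz_i(E)\}$ whenever $j$ is visited and $E$ has a dummy. Then $R^{z,b}$ satisfies $\tau$-order preservation, and $\gamma_n(R^{z,b})\geq\min\{n/w_{m-1},\theta b\}$.
\end{lemma}

\begin{proof}
A dummy receives $\theta\min\{b,\lambda\}$. Since $\lambda<\max_iz_i(E)$, each visited $j$ has $\min\{z_j(E),\lambda\}\geq\min\{b,\lambda\}$. It therefore receives at least $(1+\theta)\min\{b,\lambda\}$, which proves the axiom. If $\lambda\geq b$, a dummy receives $\theta b$. If $\lambda<b$, the dummies receive $\theta\lambda$ and the visited museums receive $\theta\lambda/\tau$, so $\theta\lambda=n/w_s\geq n/w_{m-1}$.
\end{proof}

Our first theorem bounds the award of a dummy in every problem with two or more dummies, whatever the revenue, and identifies the best guarantee.

\begin{theorem}\label{mono}
On $\overline{\mathcal D}$, let $R$ satisfy $\tau$-order preservation and sales monotonicity.
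\begin{enumerate}
\item[(i)] In any problem with $r\geq2$ dummies, each dummy receives at most $\theta/(r-1)$.
\item[(ii)] For every $n$,
$$
\gamma_n(R)\leq\min\left\{\frac{\tau n}{m-1+\tau},\ \frac\theta{m-2}\right\}.
$$
\end{enumerate}
The capped rule with $z=R^B$ and $b=1/(m-2)$ satisfies both axioms, equal treatment of equals, and pass holder anonymity, and it attains the bound in (ii) for every $n$.
\end{theorem}

\begin{proof}
Let $i$ be a best-paid dummy in $E$, with award $x$, and let $S$ consist of the other $r-1$ dummies. In $E+S$, museum $i$ is still a dummy and receives at least $x$. Each member of $S$ must then receive at least $x/\tau$, a gain of at least $x/\theta$. No museum loses and the gains sum to one, so $(r-1)x/\theta\leq1$. This proves (i). Part (ii) follows from (\ref{budget}) and from (i) with $r=m-1$.

By Lemmas \ref{balanced} and \ref{capped}, the capped rule satisfies $\tau$-order preservation and guarantees at least the amount in (ii). The two symmetry axioms follow from the uniqueness of $R^B(E)$.

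It remains to check sales monotonicity. Let $\lambda$ and $\lambda'$ be the caps in $E$ and $E+S$. By Lemma \ref{balanced} no score falls, and the scores rise by one in total. With the new scores and the old cap, the awards therefore sum to at most $n+1$. Hence $\lambda'\geq\lambda$, and no award falls.
\end{proof}

The optimum is at most $n/m$ and at most $\theta/(m-2)$. It thus exceeds the guarantee in Remark \ref{source} by a factor of at most $1+m/(m-2)$, and the factor tends to $m/(m-2)$ as $n\to\infty$. No sales monotonic rule improves on the mixtures by more.

\begin{remark}
We record three complements to Theorem \ref{mono}.
\begin{itemize}
\item Under revenue additivity and $\tau$-order preservation, $\gamma_n(R)=0$, even without anonymity. Take $t$ disjoint groups of $n$ holders who visit only museum 1. By additivity and (i), the awards of museum 2 in these $t$ problems sum to at most $\theta/(m-2)$, and $t$ is arbitrary.

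\item Independence of visits distribution costs nothing in the limit. Consider $\beta_nR^U+(1-\beta_n)R^B$ with $\beta_n=\theta m/(\theta m+(m-2)\max\{n,2\})$. It pays each dummy $n\beta_n/m$, which tends to $\theta/(m-2)$. It is sales monotonic because $n\beta_n$ and $1-\beta_n$ are nondecreasing. For $\tau$-order preservation we need $R^B_j(E)\geq n/((m-2)\max\{n,2\})$ for each visited $j$ when there is a dummy. This follows from Lemma \ref{balanced}, since $m-1\leq2(m-2)$.

\item The bound in (i) is sharp for each $2\leq r\leq m-1$. Partition $M$ into $A$ and $B$ with $|B|=r$. If $u$ holders visit exactly $A$, use their passes to pay $y=\min\{u/w_{m-r},\theta/(r-1)\}$ to each museum in $B$, and divide the rest equally within $A$. Split every other pass equally among the museums of $B$ where it was used or, if there are none, among all museums where it was used. This rule is sales monotonic. If $u=0$, dummies receive nothing. If $u>0$ and there is a dummy, it receives $y$, the members of $A$ receive at least $y/\tau$, and the visited members of $B$ receive at least $y+1/(r-1)\geq y/\tau$. The bound is attained when everyone visits exactly $A$ and $n$ is large.
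\end{itemize}
\end{remark}

We turn to the incentive axioms. They allow a sale to lower the award of a dummy, and the next lemma shows that they may force it to do so.

\begin{lemma}\label{step}
Let $R$ satisfy $\tau$-order preservation and $k$-fraud-proofness. Let $C$ be a set of $k$ dummies in $E$, each receiving at most $\theta/k+\delta$. Then every dummy in $E+C$ receives at most $\theta/k+\tau\delta$. For $k=1$, self-purchase-proofness suffices.
\end{lemma}

\begin{proof}
We have $R_C(E+C)\leq\theta+k\delta+1$, so some member of $C$ receives at most $(\theta+1)/k+\delta$. That museum is visited, and a dummy receives at most $\tau$ times its award.
\end{proof}

The ladder rules are designed to meet this bound with equality when $k=1$ and $\delta\geq0$. We first collect the properties of their payment schedule.

\begin{lemma}\label{schedule}
Let $\eta=1/(m-2)$. Whenever the terms are defined:
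\begin{enumerate}
\item[(a)] $d(0,s)=0$ and $0\leq d(n+1,s)-d(n,s)\leq1$;
\item[(b)] $d(n,s+1)\leq d(n,s)$;
\item[(c)] $d(n,s)\leq n/w_s$ if $s\geq1$;
\item[(d)] $d(n+1,s+1)\leq\tau(d(n,s)+1)$;
\item[(e)] $d(n,s)-d(n,s+1)\leq\eta$ if $s\geq1$ and $\varphi=\varphi^{\rm bd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\nu=n-s-\theta m$, and note that $\tau w_{s+1}=\tau w_s+1-\tau\leq w_s$.

(a) The first claim holds because $0\leq s+\theta m$. The function $h_s$ is continuous and nondecreasing, with slope at most $\max\{1/w_s,1/(\tau w_1)\}\leq1$.

(b) We need $h_{s+1}(\nu-1)\leq h_s(\nu)$. For $\nu\leq0$ this says that $n/w_{s+1}\leq n/w_s$. For $0\leq\nu\leq1$, the left side is non-positive and the right side is non-negative. For $\nu\geq1$ it holds because $\varphi$ is non-negative and nondecreasing.

(c) Equality holds for $\nu\leq0$. For $\nu\geq0$, $h_s(\nu)\leq\tau^{s-1}\nu/w_1\leq\nu/w_s$.

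(d) Since $\tau(\theta+1)=\theta$, we need $h_{s+1}(\nu)\leq\tau h_s(\nu)$. This is an equality for $\nu\geq0$, and it follows from $\tau w_{s+1}\leq w_s$ for $\nu\leq0$.

(e) The difference is $h_s(\nu)-h_{s+1}(\nu-1)$. It is at most $1/w_{s+1}$ for $\nu\leq0$, and at most $\nu/w_1+(1-\nu)/w_{s+1}$ for $0\leq\nu\leq1$. Both are below $1/m$. For $\nu\geq1$, let $\rho=e^{-1/(Hw_1)}$. Then $\rho\geq1-(1-\tau)(m-2)/w_1\geq\tau$, and the difference equals
$$
\tau^{s-1}\left[\varphi(\nu)-\tau\varphi(\nu-1)\right]=\tau^{s-1}H\left[1-\tau-\rho^{\nu-1}(\rho-\tau)\right]\leq H(1-\tau)=\eta.
$$
\end{proof}

\begin{lemma}\label{ladder}
Both ladder rules are well defined and satisfy $\tau$-order preservation, equal treatment of equals, and pass holder anonymity. Their guarantee is $d(n,m-1)=\theta+h_{m-1}(n-n_0)$. The linear rule is self-purchase-proof, and the bounded rule is individually fraud-proof.
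\end{lemma}

\begin{proof}
Letters refer to Lemma \ref{schedule}. The visited museums share $n-(m-s)d(n,s)$. By (a) and (c), this amount lies between $s\,d(n,s)/\tau$ and $n$, and $n\leq\sum_je_j\leq\sum_{j\in V(E)}K_j$. Hence $\lambda$ exists and $\lambda\geq d(n,s)/\tau$. By (a) and (d),
$$
K_j\geq1+d(n-1,s-1)\geq d(n,s)/\tau.
$$
This proves $\tau$-order preservation. The symmetry axioms are immediate, and the guarantee follows from (b).

Now pass from $E$ to $E+S$, marking the new quantities with primes. Let $q\geq0$ be the number of newly visited museums. Suppose that museum $j$ gains more than one. By (a) and (b):
\begin{itemize}
\item a museum that remains a dummy receives $d(n+1,s+q)\leq d(n,s)+1$;
\item a newly visited museum $i$ has $K'_i=1+d(n,s+q-1)\leq d(n,s)+1$;
\item a museum $i\in V(E)$ has $K'_i\leq K_i+1$, whether or not $i\in S$.
\end{itemize}
It follows that $j\in V(E)$ and that its award in $E$ is below $K_j$. That award is therefore $\lambda$, and so $\lambda'>\lambda+1$. We obtain a contradiction by showing that the other museums do not lose in total.

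If $q=0$, then by (a) neither the payment to dummies nor any $K_i$ falls. Since $\lambda'>\lambda$, no museum loses. This covers the case $S=\{j\}$, so both rules are self-purchase-proof.

Let $q\geq1$ and $\varphi=\varphi^{\rm bd}$. A newly visited museum $i$ has $K'_i\leq d(n,s)+1\leq\lambda+1<\lambda'$. It receives $K'_i$, and by (e) it gains at least $1-(q-1)\eta$. A remaining dummy loses at most $q\eta$, by (a) and (e). If $i\in V(E)\setminus\{j\}$, then $s\geq2$, and (a) and (e) give
$$
K'_i\geq e_i+d(n-e_i,s-1+q)\geq K_i-q\eta.
$$
As $\lambda'>\lambda$, such a museum also loses at most $q\eta$. The total gain of $M\setminus\{j\}$ is thus at least
$$
q\left(1-(q-1)\eta\right)-(m-1-q)q\eta=q\left(1-(m-2)\eta\right)=0.
$$
\end{proof}

Under the weakest of our incentive axioms, the guarantee can grow with sales. Beyond the level $\theta$, however, its slope is exponentially small in the number of museums.

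\begin{theorem}\label{self}
On $\overline{\mathcal D}$, the largest value of $\gamma_n(R)$ among the rules that satisfy $\tau$-order preservation and self-purchase-proofness is
$$
\begin{cases}
\dfrac{\tau n}{m-1+\tau}&\text{if }n\leq n_0,\\[0.35cm]
\theta+\dfrac{\tau^{m-1}}{1+(m-1)\tau}\,(n-n_0)&\text{if }n\geq n_0.
\end{cases}
$$
The linear ladder rule attains it for every $n$.
\end{theorem}

\begin{proof}
Since $\tau w_1=1+(m-1)\tau$, the expression equals $d(n,m-1)$ for $\varphi=\varphi^{\rm lin}$. It is attained by Lemma \ref{ladder}. For $n\leq n_0$, the upper bound is (\ref{budget}).

For $n\geq n_0$, start with $n-m+2$ holders who visit only museum 1. Some dummy receives at most
$$
\frac{n-m+2}{w_1}=\theta+\frac{n-n_0}{w_1}.
$$
Apply Lemma \ref{step} with $k=1$ a total of $m-2$ times, beginning with that dummy. The final problem has $n$ holders and one dummy, which receives at most $\theta+\tau^{m-2}(n-n_0)/w_1$.
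\end{proof}

If the purchased pass may be used anywhere, the guarantee is bounded again. It is then roughly inversely proportional to the size of the groups that must be deterred.

\begin{theorem}\label{coal}
Let $1\leq k\leq m-2$ and $t=\lfloor(m-2)/k\rfloor$. On $\overline{\mathcal D}$, consider the rules that satisfy $\tau$-order preservation and $k$-fraud-proofness.
\begin{enumerate}
\item[(i)] Every such rule has, for every $n$,
$$
\gamma_n(R)\leq\frac\theta k\left(1+\frac{\tau^{t-1}}{m-1-k}\right).
$$
\item[(ii)] Some such rule has $\gamma_n(R)\geq\min\{\tau n/(m-1+\tau),\ \theta/k\}$ for every $n$.
\item[(iii)] For $k=1$, the bounded ladder rule is such a rule, and its guarantee converges to the bound in (i) as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $n\leq t$, then (\ref{budget}) gives $\gamma_n(R)\leq\tau/k\leq\theta/k$. Otherwise, let $E$ have $n-t$ holders who visit only museum 1. Let $C$ consist of $k$ lowest-paid dummies, and let $L$ consist of the other $\ell=m-1-k$. Choose $x$ such that the awards in $E$ are at most $x$ on $C$ and at least $x$ on $L$. Let $y$ be the largest award on $L$ in $E+C$.

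Some member of $C$ receives at most $x+1/k$ in $E+C$, so $y\leq\tau(x+1/k)$. Each $k$-element subset of $C\cup\{1\}$ gains at most one. Averaging over these subsets shows that $C\cup\{1\}$ gains at most $1+1/k$. Hence $L$ loses at most $1/k$, and $\ell(x-y)\leq1/k$. Eliminating $x$,
$$
y\leq\frac\theta k+\frac\theta{k\ell}.
$$
Now apply Lemma \ref{step} a further $t-1$ times. The final problem has $n$ holders and $m-1-tk\geq1$ dummies, each receiving at most $\theta/k+\tau^{t-1}\theta/(k\ell)$.

(ii) Take the capped rule with $b=1/k$ and $z_j(E)=\sum_aE_{aj}/\min\{e^a,k\}$. These scores sum to at least $n$ and are at least $1/k$ on visited museums, so Lemma \ref{capped} applies. A sale lowers no score, and it raises the total score of any group of at most $k$ museums by at most one. If the cap falls, each museum gains no more than its score does. If the cap does not fall, no museum loses. In both cases the group gains at most one.

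(iii) By Lemma \ref{ladder}, the guarantee converges to $\theta+\tau^{m-2}H=\theta\,(1+\tau^{m-3}/(m-2))$.
\end{proof}

Suppose instead that the organizers insist on paying every dummy a fixed share $\sigma$ of the revenue. The next result measures how much additivity they must give up. It is a quantitative version of Theorem 4 of \cite{MS23}.

\begin{theorem}\label{approx}
Let $\sigma,\varepsilon\geq0$. On $\overline{\mathcal D}$, there is a rule that satisfies $\tau$-order preservation, independence of visits distribution, and $\varepsilon$-additivity, and has $\gamma_n(R)\geq\sigma n$ for every $n$, if and only if
$$
\sigma\leq\min\left\{\frac\tau{m-1+\tau},\ \frac{\theta\varepsilon}{m-2}\right\}.
$$
The rule can be chosen to satisfy equal treatment of equals and pass holder anonymity. Without independence of visits distribution, it is still necessary that $\sigma\leq4\theta\varepsilon/(m-2)$.
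\end{theorem}

\begin{proof}
We first construct the rule. For non-empty $U\subsetneq M$, let $u^U$ be the indicator vector of $U$, and let $u^M=(\frac12,\ldots,\frac12)$. Write $|u^U|$ for the sum of the coordinates, which is at most $m-1$. Define
$$
F_j(U,E)=\sigma n\left(1+\frac{u^U_j}\theta\right)+\left(1-\sigma m-\frac{\sigma|u^U|}\theta\right)R^{Sh}_j(E),\qquad R(E)=F(V(E),E).
$$
The coefficient of $R^{Sh}$ is at least $1-\sigma w_{m-1}\geq0$, and the awards sum to $n$. In a problem with a dummy, each dummy receives $\sigma n$ and each visited museum receives at least $\sigma n/\tau$. Only $\varepsilon$-additivity remains to be checked.

Let $\emptyset\neq V\subsetneq U$. Let $P$ and $Q$ be the sums of the positive and negative parts of $u^U-u^V$. Then
$$
F(U,E)-F(V,E)=\frac\sigma\theta\left[n(u^U-u^V)+(Q-P)R^{Sh}(E)\right].
$$
This vector sums to zero, and its positive coordinates sum to at most $\sigma n\max\{P,Q\}/\theta$. If $U\neq M$, then $Q=0$ and $P=|U|-|V|\leq m-2$. If $U=M$, then $P,Q\leq(m-1)/2\leq m-2$. The sum of the vector over any $C\subseteq M$ is therefore at most $\varepsilon n$ in absolute value.

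Now take $U=V(E)\cup V(E')$. Since $F(U,\cdot)$ is additive,
$$
R(E\oplus E')-R(E)-R(E')=\left[F(U,E)-F(V(E),E)\right]+\left[F(U,E')-F(V(E'),E')\right],
$$
and $\varepsilon$-additivity follows.

We now prove necessity. The first bound on $\sigma$ is (\ref{budget}). For the second, fix an infinite sequence of pass holders, and let $E_n$ be the problem in which the first $n$ visit only museum 1. Let $y_n$ be the largest award of a dummy in $E_n$. Choose a dummy $i$ that receives $y_{n+1}$ in $E_{n+1}$, and let holder $n+1$ visit $C=M\setminus\{1,i\}$ instead. By independence of visits distribution, $i$ still receives $y_{n+1}$. Hence $C$ receives at least $(m-2)y_{n+1}/\tau$. It receives at most $(m-2)y_n$ in $E_n$, and at most one in the problem that contains only holder $n+1$. Thus
$$
\frac{y_{n+1}}\tau\leq y_n+\frac{1+\varepsilon(n+1)}{m-2}.
$$
The number $Y=\limsup_n y_n/n$ lies in $[\sigma,1]$ and satisfies $Y/\tau\leq Y+\varepsilon/(m-2)$. Therefore $\sigma\leq\theta\varepsilon/(m-2)$.

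Finally, drop independence of visits distribution. Let $k=\lfloor(m-1)/2\rfloor$ and $\ell=m-1-k$. Starting from $E_n$, define $C$, $L$, $x$, and $y$ as in the proof of Theorem \ref{coal}(i). Applying $\varepsilon$-additivity to $C$ and to $L$ gives
$$
k\left(\frac y\tau-x\right)\leq1+\varepsilon(n+1),\qquad \ell(x-y)\leq\varepsilon(n+1).
$$
Since $k,\ell\geq(m-2)/2$ and $y\geq\sigma(n+1)$,
$$
\frac{\sigma(n+1)}\theta\leq\frac y\theta\leq\frac1k+\frac{4\varepsilon(n+1)}{m-2}.
$$
Dividing by $n+1$ and letting $n\to\infty$ completes the proof.
\end{proof}

\begin{remark}
The factor $4$ cannot be replaced by a smaller constant valid for all $m$ and $\tau$. When $q$ museums join a visited set of size $s$, the two-level rule transfers to them the revenue share
$$
q\left(\frac1{\tau w_{s+q}}-\frac1{w_s}\right)=\frac{q(w_s-q)}{\theta w_sw_{s+q}}\leq\frac1{4\theta},
$$
and all other shares fall. By the decomposition used above, $\alpha R^T+(1-\alpha)R^{Sh}$ is $\varepsilon$-additive with $\varepsilon=\alpha/(4\theta)$, for any $\alpha\in(0,1]$. It satisfies $\tau$-order preservation and guarantees the share $\alpha/w_{m-1}\geq\alpha\tau/m=4\tau\theta\varepsilon/m$. Now let $\tau\to1$ and $m\to\infty$.
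\end{remark}

\subsection{Enlarged domain $\mathcal D$}

Proposition 1 of \cite{MS23} shows that $\tau$-order preservation conflicts with independence of visits distribution on $\mathcal D$. It also conflicts with each of our incentive axioms once the population is large enough. For $\bar n\geq2$, let $\mathcal D^{\bar n}$ be the set of problems in $\mathcal D$ with at most $\bar n$ pass holders.

\begin{theorem}\label{enlarged}
Let $1\leq k\leq m-1$. On $\mathcal D^{\bar n}$, there is a rule that satisfies $\tau$-order preservation and $k$-fraud-proofness if and only if
$$
\bar n\leq1+\frac{\theta m}k.
$$
For self-purchase-proofness, the condition is the same as for $k=1$.
\end{theorem}

\begin{proof}
Suppose that the inequality holds, and use the two-level rule. Consider a sale that raises the number of holders from $n\leq\bar n-1$ to $n+1$, and the number of visited museums from $s$ to $s'\geq s$. Let $y=n/w_s$ and $y'=(n+1)/w_{s'}$, so that $y\leq n/m\leq\theta/k$. If $y'\geq y$, no museum loses, and no group gains more than one. If $y'<y$, only the newly visited museums can gain, each by $y'/\tau-y\leq y/\theta\leq1/k$.

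Conversely, let $R$ satisfy the axioms, and let $E$ have $n=\bar n-1$ holders who visit nothing. Let $C$ consist of $k$ lowest-paid museums. The others receive at least $n/m$ on average. In $E+C$ they do not lose in total, because $C$ gains at most one. They are also exactly the dummies, so their average award is at most $(n+1)/w_k$. Hence $n/m\leq(n+1)/(m+k/\theta)$, that is, $n\leq\theta m/k$. For $k=1$, this argument uses only self-purchase-proofness.
\end{proof}

In particular, no rule on $\mathcal D$ satisfies both $\tau$-order preservation and self-purchase-proofness. The same holds with sales monotonicity or revenue additivity in place of the latter.

\section{Conclusions}

The axiom of $\tau$-order preservation was meant to moderate solidarity with dummies. It also attaches a premium to a museum's first visit: if dummies receive $y$, every visited museum must receive at least $y/\theta$ more. A single pass can supply that visit, and this ties the guarantee to the price of a pass. Weakening additivity to monotonicity or fraud-proofness does not break the link. The case $\tau=1$ is different, because the premium vanishes and the uniform rule guarantees $n/m$ while satisfying every axiom in Section 4.

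In TU-games, mixtures of the Shapley value and equal division go back to \cite{Joosten96}. \cite{CH13} and \cite{GMS26} characterize such combinations by weakening the null player property. Their axioms impose no proportional gap between null and non-null players, so the obstruction found here does not arise. A program that wants both additivity and limited support for dummies could likewise bound that support as a share of total revenue, which any mixture with a fixed weight does.

Some values remain undetermined. For $2\leq k\leq m-2$, Theorem \ref{coal} locates the best guarantee in large populations only within the factor $1+\tau^{t-1}/(m-1-k)$. For individual fraud-proofness, and for sales monotonicity combined with independence of visits distribution, we have found the exact limit but not the optimum for every $n$.

\end{document}
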